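# Polynomial divergence of the cross-fitted t-statistic in randomized experiments with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-fitted regression adjustment is widely recommended for randomized experiments, and its standard errors are usually computed from the cross-fitted residuals. Recent theory refines these standard errors for a growing number of covariates, but does not say how badly they can fail outside its growth conditions. We construct Bernoulli randomized experiments with no treatment effect, bounded outcomes, and $O(n/\log n)$ orthonormal covariates of vanishing population leverage, in which the leave-one-out least squares t-statistic exceeds $n^{0.15}$ with probability approaching one. With homoskedastic normal errors it can exceed $n^{1/8}$. The linear working model is misspecified in both cases, and the result covers HC3 and its higher-order corrections. For $K$-fold cross-fitting, with $K$ growing faster than every power of $\log n$ and slower than every power of $n$, we show that the worst-case exponent of $K$ is exactly $1/2$, provided second moments of the outcomes are bounded and the standard error is kept away from zero. The covariates in our examples encode a series-parallel network at its percolation threshold.

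## 1. Introduction

Regression adjustment is a standard way to improve precision in randomized experiments (Lin, 2013). With many covariates it is biased (Lei and Ding, 2021), and a natural remedy is to predict each outcome from the other units (Aronow and Middleton, 2013; Wu and Gagnon-Bartsch, 2018). Chiang, Matsushita and Otsu (2024) studied the least squares version of this cross-fitted estimator. The paper on which we build, cited below as CS, developed a Mallows type covariate selection criterion for it, together with a standard error that corrects for the covariance between leave-one-out residuals. With $k$ regressors of norm at most $\xi$, CS justify their interval when $\xi^6\log k/n\to0$.

It is natural to ask how far this theory can be extended. Other estimators accommodate larger $k$ by inverting a pooled or regularized Gram matrix (Lu, Yang and Wang, 2025; Abadie et al., 2025). For least squares within treatment arms, the Gram matrices can be nearly singular once $\xi^2\log k$ is of order $n$, by the coupon collector effect (Tropp, 2012). This alone need not invalidate a t-statistic, because a wild prediction also inflates the standard error. One might therefore hope that a moderately larger critical value would be safe for every design.

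The literature on cross-validation warns that fold covariances matter (Bengio and Grandvalet, 2004). Two recent preprints give sharp worst-case bounds for the usual standard error (arXiv:2612.42377) and show that these covariances can dominate near the interpolation threshold (arXiv:2612.41595). Those results concern prediction error. To our knowledge, no earlier work shows polynomial divergence of a cross-fitted least squares t-statistic for a treatment effect.

This paper makes two contributions. First, we construct null experiments in which the leave-one-out t-statistic grows like a power of $n$. The examples have $k/n\to0$ and satisfy the moment and eigenvalue conditions of CS. They exist as soon as $\xi^2\log n/n$ is allowed to exceed the smaller assignment probability by a fixed factor. Second, for $K$-fold cross-fitting with $K$ between a power of $\log n$ and a small power of $n$, we show that least squares nearly attains the bound $\sqrt K$ that holds for every prediction method. We do not determine the exact exponent for leave-one-out.

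The network behind these results is the amplification circuit of Moore and Shannon (1956) and Valiant (1984), with a top layer modeled on the tribes function of Ben-Or and Linial (1985). The link between least squares and networks is familiar from fixed effect regression (Jochmans and Weidner, 2019; Kline, Saggio and Sølvsten, 2020). What we add is a design that turns the number of pivotal edges into the square of a t-statistic.

Section 2 gives the setup. Sections 3 and 4 present the results for leave-one-out and $K$-fold cross-fitting, and Section 5 describes the example. Proofs are in Appendix A.

## 2. Setup and estimator

Let $\{Y_i(0),Y_i(1),T_i,X_i\}_{i=1}^n$ be an iid sample, where $T_i\in\{0,1\}$ is independent of the other variables and $\pi=\mathbb P(T_i=1)$ is fixed and known. We observe $Y_i=Y_i(T_i)$ and estimate $\tau=\mathbb E[Y(1)-Y(0)]$. Write $\pi_1=\pi$, $\pi_0=1-\pi$, $Z_i=(1,X_i')'$, $k=\dim Z$, and $\xi=\sup\|Z\|$. The list of covariates is fixed in advance, which is the case of a single candidate in CS.

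Split the units into nonrandom folds $I_1,\dots,I_K$ whose sizes differ by at most one. Let $\hat\beta_t^{(i)}$ be the OLS coefficient computed from the units in arm $t$ outside the fold of $i$, using the Moore–Penrose inverse if necessary. With $U_{ti}=1\{T_i=t\}/\pi_t-1$, define

$$
\hat\psi_i=\frac{T_iY_i}{\pi_1}-\frac{(1-T_i)Y_i}{\pi_0}-U_{1i}Z_i'\hat\beta_1^{(i)}+U_{0i}Z_i'\hat\beta_0^{(i)},\qquad \hat\tau=\frac1n\sum_{i=1}^n\hat\psi_i .
$$

This estimator is unbiased whenever the scores are integrable, and for $K=n$ it is the estimator of CS. Its simplest variance estimator is $\tilde\sigma^2=n^{-1}\sum_i(\hat\psi_i-\hat\tau)^2$. The proposal of CS can be written as

$$
\hat\sigma^2_{\rm HC-CF}=\frac1n\sum_i\{\hat\psi_i-\bar Z'(\hat\beta_1^{(i)}-\hat\beta_0^{(i)})\}^2+\frac1n\sum_{i\ne j}P_{ij}^2d_id_j ,
$$

where $P$ is the projection matrix of the pooled regressors and $d_i=\{\pi_0\pi_1^{-2}T_i-\pi_1\pi_0^{-2}(1-T_i)\}(Y_i-Z_i'\hat\beta_{T_i}^{(i)})$.

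To treat such standard errors together, we introduce the envelope

$$
\bar\sigma^2=1+\frac1n\sum_{i=1}^n\Big[Y_i^2+\sum_{t=0,1}\big\{(Z_i'\hat\beta_t^{(i)})^2+(\bar Z'\hat\beta_t^{(i)})^2\big\}\Big],\qquad t_n=\frac{\sqrt n\,|\hat\tau-\tau|}{\bar\sigma}.
$$

Since $\sum_jP_{ij}^2\le1$, we have $|\sum_{i\neq j}P_{ij}^2d_id_j|\le\sum_id_i^2$. Hence both $\tilde\sigma^2$ and $|\hat\sigma^2_{\rm HC-CF}|$ are at most a constant times $\bar\sigma^2$. By the same argument, the HC3 and bias-corrected HC3 variance estimators of Chiang, Matsushita and Otsu (2024) are $O_p(\bar\sigma^2)$. A lower bound for $t_n$ therefore applies to all of these.

## 3. Divergence of the leave-one-out statistic

Our examples are sequences of distributions with the following properties for all large $n$. Here $\theta\in(0,1)$ and $\nu\ge0$ are fixed, and $C$ does not depend on $n$.

**Assumption.**

1. $Y(1)=Y(0)=g(X)+\nu\varepsilon$, where $|g|\le1$ and $\varepsilon\sim N(0,1)$ is independent of $X$.
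2. $\mathbb E[ZZ']=I$, and the eighth moments of the elements of $X$ are at most $C$. The usual first-order variance $\sigma_L^2=\min_\beta\mathbb E[(Y-Z'\beta)^2]/(\pi_0\pi_1)$ lies in $[1/C,C]$.
3. $k\le\xi^2\le\min(\pi_0,\pi_1)\,n/(\theta\log n)$.

Assumption 1 says that the treatment does nothing. Assumption 2 supplies the moment and eigenvalue conditions of CS. Under Assumption 3, both $k/n$ and the maximal population leverage $\xi^2/n$ tend to zero. The higher-order variance component of CS, which is $O(\xi^2/n)$, then vanishes as well.

**Theorem 1.** *Let $K=n$, $\theta\in(0,1)$, and*

$$
\gamma<(1-\theta)\gamma^*,\qquad \gamma^*=\log_4(\sqrt5-1)=0.1528\ldots
$$

*Suppose that either $\nu=0$, or $\nu>0$ and $\theta\ge1/6$. For every $\pi\in(0,1)$, there is a sequence of distributions satisfying Assumptions 1–3 along which $t_n/n^\gamma\overset p\to\infty$.*

**Corollary 1.** *Along this sequence, let $\hat\sigma=O_p(\bar\sigma)$, for example $\hat\sigma=|\hat\sigma^2_{\rm HC-CF}|^{1/2}$. Then*

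$$
\mathbb P\big\{\tau\in[\hat\tau\pm n^\gamma\hat\sigma/\sqrt n\,]\big\}\to0 .
$$

Taking $\theta=0.01$ and $\nu=0$ allows $\gamma=0.15$. Taking $\theta=1/6$ allows $\gamma=1/8$ with normal errors of any fixed variance. Thus no constant or logarithmic inflation of these standard errors makes the interval valid over this class. In particular, the growth condition of CS cannot be weakened to $\xi^2\log k=O(n)$, even at the price of such an inflation.

The restriction $\theta<1$ is natural. If Assumption 3 holds with $\theta>1$, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) shows that the smallest eigenvalue of each within-arm Gram matrix is of order $n$ with probability approaching one. Deleting one unit lowers it by at most $\xi^2=o(n)$, so the near singularity that we exploit cannot occur.

Theorem 1 is a worst-case statement. In the example, $g$ is not linear and the within-arm Gram matrices are invertible but very ill conditioned. The point estimate itself diverges, and the content of the theorem is that the standard error fails to keep pace. We make no claim about pooled or regularized fits, or about standard errors that refit after deleting two or more units.

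## 4. The exact exponent for K-fold cross-fitting

With fewer folds, the same construction nearly matches a general upper bound.

**Theorem 2.** *Fix $\pi\in(0,1)$.*

*(i) Suppose $K=o(n)$ and $\mathbb E[Y(0)^2+Y(1)^2]\le C$. Then, uniformly over all such distributions,*

$$
\frac{\sqrt n\,|\hat\tau-\tau|}{1+\tilde\sigma}=O_p(\sqrt K).
$$

*This remains true if least squares is replaced by any prediction method trained outside the fold.*

*(ii) For all $\eta>0$, $\theta\in(0,1)$, and $\nu\ge0$, there are $c_1,C_1>0$ with the following property. If $(\log n)^{C_1}\le K\le n^{c_1}$, there is a sequence of distributions satisfying Assumptions 1–3 along which the least squares estimator has $t_n/K^{1/2-\eta}\overset p\to\infty$.*

Since $1+\tilde\sigma$ is at most a constant times $\bar\sigma$, both parts apply to either normalization. Part (i) is an elementary reduction to single hold-out samples, in the spirit of Blum, Kalai and Langford (1999). Part (ii) shows that ordinary least squares does not improve on its exponent. When $\log K/\log\log n\to\infty$ and $\log K/\log n\to0$, the worst-case exponent of $K$ is exactly $1/2$.

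We have no matching upper bound for $K=n$. Boppana (1989) showed that Valiant's amplification rate is optimal among read-once formulas, which suggests that improving $\gamma^*$ would require designs other than series-parallel networks.

## 5. Construction

By exchanging the arms, we may assume $\pi\le1/2$.

**The network.** Fix $b\in\{2,5,6,7,\dots\}$. Let $p$ be the root of $p=1-(1-p^b)^2$ given in Lemma 1, and set $\mu=2bp^{b-1}(1-p^b)$. For an integer $h\ge0$, build a network with two terminals as follows.

- $\mathcal N_0$ is a chain of $b_0=\lceil n^\theta\rceil$ edges.
- $\mathcal N_{j+1}$ has two branches in parallel, each consisting of $b$ copies of $\mathcal N_j$ in series.
- A *bundle* consists of $r=\lceil\log\log n\rceil$ copies of $\mathcal N_h$ in parallel.
- The final network $\mathcal N$ consists of $R=\lceil(1-p)^{-r}/\sqrt r\,\rceil$ bundles in series.

Note that $R$ is at most a power of $\log n$. Number the edges $1,\dots,N$, where $N=Rr(2b)^hb_0$, and direct them from the top terminal toward the bottom one. Work in the space with one coordinate for each vertex other than the bottom terminal. Let $z_e$ be the indicator of the tail of edge $e$ minus that of its head, and let $z_0$ be the indicator of the top terminal. The vectors $z_e$ along any directed path between the terminals sum to $z_0$.

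**The distribution.** Define $m$ by $(1-e^{-m})^{b_0}=p$. Then $b_0e^{-m}\le1$, $b_0e^{-m}\to\log(1/p)$, and $\theta\log n\le m=\theta\log n+O(1)$. Put

$$
q=\frac m{\pi n},\qquad \bar q=\frac{6\log n}{\pi n},\qquad J=\Big\lfloor\frac1{8\bar q}\Big\rfloor,\qquad
\kappa^2=\begin{cases}1&\text{if }\nu=0,\\(2b/\mu)^h&\text{if }\nu>0.\end{cases}
$$

Set $z_j=0$ for $N<j\le J$. Given a small $\delta>0$, each unit draws one of the following types.

| Type | Stratum | $W$ | $g$ | Probability |
|---|---|---|---|---|
| edge $e$, for $e\le N$ | $0$ | $z_e$ | $0$ | $q$ each |
| null | $0$ | $0$ | $0$ | $\bar q$ |
| weak $(j,\pm)$, for $1\le j\le J$ | $j$ | $\pm\delta\kappa z_j$ | $0$ | $\bar q$ each |
| source $\pm$ | $*$ | $\pm\delta z_0$ | $\pm1$ | half the remainder each |

The covariates $X$ consist of $W$ and dummies for all strata but one. The outcomes are $Y(1)=Y(0)=g+\nu\varepsilon$.

To see the idea, take $K=n$ and $\nu=0$, and regard the coefficient on $W$ as a potential on the vertices. An edge unit asks for equal potentials at its two ends. The source units ask, with vanishing weight, for a difference of $1/\delta$ between the terminals. If the treated edge units connect the terminals, the source is overruled. If we leave out a unit that is pivotal for this connection, its prediction jumps to about $1/\delta$, *with the same sign for every pivotal unit*. So $s$ pivotal units give an error of order $s/(n\delta)$ and a standard error of order $\sqrt s/(n\delta)$. Our choice of $m$ makes $s$ of order about $\mu^h$.

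**Proposition 1.** *Fix $\pi$, $\theta$, $\nu$, $b$, and $\alpha>0$. Suppose that $h=h_n$ and $K=K_n\le n$ satisfy*

$$
(2b)^h\le n^{1-\theta-\alpha},\qquad (4/\mu)^h(\log n)^3\le K,\qquad\text{and, if }\nu>0,\quad(4b/\mu)^h\le n^{1-\alpha}.\tag{1}
$$

*Then $\delta=\delta_n$ can be chosen so that, after an invertible affine transformation of $X$, Assumptions 1–3 hold and*

$$
\mathbb P\big\{t_n\ge\mu^{h/2}(\log n)^{-C_0},\ |\hat\tau|\ge n\big\}\to1,
$$

*where $C_0$ depends only on $b$.*

## Appendix A. Mathematical appendix

**Notation:** Constants $c,C>0$ do not depend on $n$, which is taken to be large. We abbreviate "with probability approaching one" to wpa1. Put $a_t=(1-\pi_t)/\pi_t$, $w=r2^h$, and $\Lambda=Rr(\log n)^2$. By (1), $N\le J$ and $Nq\to0$, so each source type has probability at least $1/4$.

An edge is *open* in a set of units if the set contains a unit of that edge type. The set is *connected* if its open edges join the terminals. A unit is *pivotal* for arm $t$ if that arm is connected but ceases to be when the unit is deleted. Let $s_t$ be the number of such units. The *training sample* $(t,l)$ consists of the units in arm $t$ outside $I_l$.

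Let $\mathcal G$ be the event that:

- every training sample contains every non-edge type;
- every training sample contains at least $\pi n/16$ units of each source type;
- no type other than the source types occurs more than $C\log n$ times in the whole sample.

Each fold has at most $2n/K\le n/2$ units, so the first requirement fails with probability at most $2n^2e^{-\pi\bar qn/2}=2/n$. Chernoff's bound and a union bound handle the other two. Thus $\mathcal G$ holds wpa1.

**Lemma 1.** *(i) The root $p$ can be chosen so that $p>1/2$ and $1<\mu\le2$, with $\mu=(\sqrt5-1)^2$ for $b=2$ and $\mu\ge2-4/b$ for $b\ge5$.*

*(ii) Take weights $L_e>0$ and a set of open edges that does not join the terminals. Let $x_e=z_e'v$, where $v$ minimizes $\sum_eL_e(z_e'v)^2$ subject to $z_0'v=1$ and $z_e'v=0$ for open $e$. Then $0\le x_e\le1$ and $\sum_ex_e=w$, and the sum of $x_e$ along any path between the terminals is at least one.*

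**Proof:** (i) For $b=2$, take $p=(\sqrt5-1)/2$. For $b\ge5$, consider the function $1-(1-\omega^2)^b-\omega$. It is nonpositive at $\omega=1/b$, and at least $2/b-8/b^2>0$ at $\omega=2/b$. Take a zero $\omega$ in between and put $p=1-\omega^2$. Then $1-p^b=\omega$, so $p$ is a root, and $\mu=2b\omega p^{b-1}\ge2(1-\omega)\ge2-4/b$. Also $b\omega^2p^{b-1}\le1-p^b=\omega$, which gives $\mu\le2$.

(ii) The minimal energy of a component with potential difference $y$ across its terminals is $y^2$ times a conductance in $(0,\infty]$. Parallel components share the same difference. Components in series split it in proportion to their inverse conductances, and receive zero if all their conductances are infinite. By induction, $x_e\ge0$ for every $e$. Also by induction, the edges of $\mathcal N$ can be partitioned into $w$ directed paths between the terminals. The $x_e$ sum to one on each, which gives $x_e\le1$ and $\sum_e x_e=w$. On an arbitrary path between the terminals, a signed sum of the $x_e$ equals one. $\square$

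**Lemma 2.** *Consider a training sample that contains every non-edge type. Its Gram matrix is invertible. As $\delta\to0$, the product of $\delta$ and the fitted value tends to zero at every non-edge type, and to $\lambda x_e+\nu u_e$ at edge type $e$, where:*

*(i) $x=0$ if the training sample is connected, and otherwise $x$ is the vector of Lemma 1 (ii) for weights determined by the types in the training sample;*

*(ii) $0<\lambda\le1$, and $1-\lambda\le C\kappa^2w\log n/n$ on $\mathcal G$;*

*(iii) given the types and assignments, $u_e$ is a linear combination of the errors $\varepsilon_i$ with variance at most $\kappa^{-2}$, and $u_e=0$ if $e$ is open.*

**Proof:** Suppose a coefficient vector has zero fitted values. The null and weak types force the intercepts of their strata and all differences across edges to vanish. So the coefficient on $W$ vanishes, and then so does the source intercept. This proves invertibility.

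Write the coefficient on $W$ as $v/\delta$ and the intercept of stratum $0$ as $a$. After minimizing over the other intercepts, the sum of squares is $Q_0(a,v/\delta)+Q_1(v)$, where $Q_0$ comes from stratum $0$. The function $Q_1$ is a strictly convex quadratic that does not depend on $\delta$. When $\nu=0$,

$$
Q_1(v)=\kappa^2\sum_eL_e(z_e'v)^2+M(1-z_0'v)^2,\qquad L_e=\frac{4L_{e+}L_{e-}}{L_{e+}+L_{e-}},\quad M=\frac{4M_+M_-}{M_++M_-},
$$

where $L_{e\pm}$ and $M_\pm$ count the weak and source types. The errors change only the linear and constant terms of $Q_1$.

Comparison with $(a,v)=(0,0)$ shows that $Q_0$ and $Q_1$ stay bounded at the minimizer. Hence $v$ and $a$ are bounded, and $z_e'v=O(\delta)$ for open $e$. Let $\mathcal V=\{v:z_e'v=0\text{ for open }e\}$. Moving $v$ along $\mathcal V$ does not change $Q_0$, so $\nabla Q_1(v)\perp\mathcal V$. It follows that $v$ converges to the minimizer of $Q_1$ on $\mathcal V$. The fitted value is $a+z_e'v/\delta$ at edge type $e$, and is bounded at all other types.

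The limit of $v$ is linear in the outcomes, so we consider the contributions of $g$ and of the errors separately. If the training sample is connected, then $z_0'v=0$ on $\mathcal V$ and $g$ contributes zero. Otherwise $g$ contributes $\lambda x_e$ to $z_e'v$, with

$$
\lambda=\frac{M}{M+\kappa^2\sum_eL_ex_e^2}.
$$

On $\mathcal G$ we have $M\ge cn$ and $L_e\le C\log n$, and $\sum_e x_e^2\le w$. This proves (ii). Finally, the usual formula for the variance of a least squares estimator gives

$$
\mathbb V(u_e)=\max_{v\in\mathcal V\setminus\{0\}}\frac{(z_e'v)^2}{\kappa^2\sum_{j\le N}L_j(z_j'v)^2+M(z_0'v)^2}\le\frac1{\kappa^2L_e}\le\kappa^{-2},
$$

with $u_e=0$ if $\mathcal V=\{0\}$. $\square$

**Lemma 3.** *Both arms are connected wpa1. Moreover, wpa1,*

$$
s_1\le\Lambda\mu^h,\qquad\Delta:=|a_1s_1-a_0s_0|\ge a_1\mu^h/4 .
$$

**Proof:** The total variation distance between the Binomial$(n,Nq)$ and Poisson$(nNq)$ laws is at most $Nq\to0$ (Barbour and Hall, 1984). We may therefore take the edge counts to be independent Poisson variables, with mean $m$ in arm 1 and mean $m\pi_0/\pi_1\ge m$ in arm 0.

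In arm 1, $\mathcal N_0$ is connected with probability $p$. By the fixed point equation, so is every $\mathcal N_j$. Thus $\mathcal N$ is disconnected with probability at most $R(1-p)^r\to0$. By monotonicity, the same holds in arm 0.

Let $\zeta_j$ be the number of treated units pivotal for $\mathcal N_j$, conditional on its being connected. Then $\zeta_0$ is binomial with $b_0$ trials and success probability $me^{-m}/(1-e^{-m})$. So $2\le\mathbb E\zeta_0\le C\log n$ and $\mathbb E\zeta_0^2\le2(\mathbb E\zeta_0)^2$.

Given that $\mathcal N_{j+1}$ is connected, exactly one branch is connected with probability $2p^b(1-p^b)/p=\mu/b$. In that case $\zeta_{j+1}$ is a sum of $b$ independent copies of $\zeta_j$, and otherwise it is zero. Hence

$$
\mathbb E\zeta_{j+1}=\mu\,\mathbb E\zeta_j,\qquad
\frac{\mathbb E\zeta_{j+1}^2}{(\mathbb E\zeta_{j+1})^2}=\frac1\mu\Big\{\frac{\mathbb E\zeta_j^2}{(\mathbb E\zeta_j)^2}+b-1\Big\}.
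$$

Since $\mu>1$, these ratios are bounded. The Paley–Zygmund inequality gives $\mathbb P(\zeta_h\ge\mu^h)\ge c$.

Let $\Xi_1,\dots,\Xi_R$ be the numbers of treated units pivotal for the bundles, with value zero for a disconnected bundle. They are iid, and $s_1=\sum_j\Xi_j$ when arm 1 is connected. A bundle has pivotal units only if exactly one of its $r$ copies is connected. Therefore

$$
\mathbb E\Xi_1\le C\mu^h\log n,\qquad\mathbb P(\Xi_1=0)\to1,\qquad\mathbb P(\Xi_1\ge\mu^h)\ge c\,r(1-p)^r .
$$

The first bound and Markov's inequality give $s_1\le\Lambda\mu^h$ wpa1.

For the last claim, let $\mathcal Q(\Xi)$ be the largest probability that $\Xi$ lies in a closed interval of length $\mu^h/2$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent variables,

$$
\mathcal Q\Big(\sum_j\Xi_j\Big)\le C\Big[\sum_j\{1-\mathcal Q(\Xi_j)\}\Big]^{-1/2}.
$$

No such interval contains both zero and a value of at least $\mu^h$. So the sum in brackets is at least $cRr(1-p)^r\ge c\sqrt r\to\infty$. Since $s_0$ is independent of the $\Xi_j$, conditioning on $s_0$ completes the proof. $\square$

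For the training sample $(t,l)$ and a unit $j$ of edge type $e$, write $f_{tlj}=x_e$ and $u_{tlj}=u_e$, as in Lemma 2. Set both to zero for other units, and also when the training sample lacks a non-edge type. Let $B_t$ be the number of disconnected training samples in arm $t$.

**Lemma 4.** *For $t=0,1$,*

$$
B_t=s_t+o_p(\mu^h),\qquad\sum_l\sum_{j\in I_l}f_{tlj}=s_t+o_p(\mu^h),\qquad\sum_l\sum_{j\in I_l}U_{tj}f_{tlj}=a_ts_t+o_p(\mu^h).
$$

**Proof:** We suppress the subscripts $t,l$ on $f$. By (1), $E_n:=w^2(\log n)^2/K=o(\mu^h)$. Define $D_l=\sum_{i\ne j\in I_l}f_if_j$. Given the data outside $I_l$, the $f_j$ with $j\in I_l$ are iid with mean at most $qw$. Hence

$$
\mathbb E\sum_lD_l\le K(2nqw/K)^2\le CE_n.\tag{2}
$$

Work on the event that $\mathcal G$ holds and arm $t$ is connected. If the training sample $(t,l)$ is connected, then $f=0$. Suppose it is disconnected. On any open path of the full arm, an edge with $x_e>0$ must carry a unit of arm $t$ from $I_l$. So Lemma 1 (ii) gives $S_l:=\sum_{j\in I_l}f_j\ge1$. Let $j^*$ maximize $f_j$ on $I_l$. Then

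$$
D_l=\sum_{j\in I_l}f_j(S_l-f_j)\ge S_l(S_l-f_{j^*})\ge S_l-f_{j^*}.
$$

Since $f_{j^*}\le1$, it follows that $1\le S_l\le1+D_l$ and $f_{j^*}\ge1-D_l$.

If $j^*$ is not pivotal for arm $t$, the same path argument without $j^*$ gives $S_l-f_{j^*}\ge1$, so that $D_l\ge1$. Thus $D_l<1$ implies that $j^*$ is pivotal, and in particular that $U_{tj^*}=a_t$. We conclude that

$$
\Big|\sum_{j\in I_l}U_{tj}f_j-a_t\Big|\le CD_l .
$$

This bound also holds when $D_l\ge1$, because then $S_l\le2D_l$. In view of (2), it remains to prove the claim on $B_t$.

Let $B_t'$ be the number of folds that contain a pivotal unit. Each of them has a disconnected training sample, so the preceding argument gives $0\le B_t-B_t'\le\sum_lD_l$. Also, $s_t-B_t'$ is nonnegative and at most the number of pairs of pivotal units that share a fold. By exchangeability, the set of pivotal units is uniformly distributed given its size. The conditional mean of that number of pairs is therefore at most $s_t^2/K$.

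Finally, apply Lemma 1 (ii) with unit weights to arm $t$ without unit $i$. If $i$ is pivotal, its edge has $x_e=1$. Hence $\mathbb P(i\text{ is pivotal})\le qw$ and $\mathbb Es_t\le Cw\log n$. So $s_t^2/K=O_p(E_n)$, and the claim follows. $\square$

### A.1. Proof of Proposition 1

**A.1.1. The statistic.** The joint law of the types, assignments, and errors does not depend on $\delta$. On $\mathcal G$, put $y_{tlj}=\lambda_{tl}f_{tlj}+\nu u_{tlj}$. By Lemma 2, as $\delta\to0$,

$$
n\delta\hat\tau\to G:=\sum_l\sum_{j\in I_l}(U_{0j}y_{0lj}-U_{1j}y_{1lj}),
$$

and $n\delta^2\bar\sigma^2$ converges to a limit $H$. The Cauchy–Schwarz inequality, applied to the terms involving $\bar Z$, gives

$$
H\le\sum_{t,l}\Big\{\sum_{j\in I_l}y_{tlj}^2+\frac{|I_l|}n\sum_{j=1}^ny_{tlj}^2\Big\}.\tag{3}
$$

Lemma 3 implies that, wpa1,

$$
s_0+s_1+\mu^h\le C\Lambda\Delta.\tag{4}
$$

We first bound $G$ from below. Let $G^\circ$ be its value with the $u_{tlj}$ omitted. By (1), $\kappa^2w\le rn^{1-\alpha}$, so Lemma 2 (ii) gives $\max_{t,l}(1-\lambda_{tl})\le n^{-\alpha/2}$ on $\mathcal G$. Lemma 4 and (4) then yield

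$$
|G^\circ|\ge\Delta-o_p(\mu^h)-Cn^{-\alpha/2}\Lambda\Delta\ge\Delta/2\quad\text{wpa1}.
$$

Given the types and assignments, $G-G^\circ$ is centered normal. For any centered normal $V$, any $a\neq0$, and $\epsilon\le1/2$, bounding the density gives $\mathbb P(|a+V|\le\epsilon|a|)\le C\epsilon$ with a universal constant. Hence $|G|\ge\Delta/(2\log n)$ wpa1.

We next bound (3), using $y^2\le2f^2+2\nu^2u^2$. Since $f^2\le f$, Lemma 4 bounds the $f$ part of the first sum by $C(s_0+s_1)+o_p(\mu^h)$. On $\mathcal G$, the $f$ part of the second sum is at most $C(B_0+B_1)w\log n/K$. This is at most $C(B_0+B_1)$, by (1) and $\mu\le2$.

Now suppose $\nu>0$. The variable $u_{tlj}$ vanishes unless $j$ is an edge unit and no other unit of the training sample has its type. Therefore

$$
n\,\mathbb Eu_{tlj}^2\le n\kappa^{-2}Nq(1-m/n)^{n-|I_l|-1}\le C\kappa^{-2}Ne^{-m}\log n\le C\mu^hRr\log n,
$$

where we used $m/K\to0$ and $b_0e^{-m}\le1$. By Markov's inequality, the $u$ part of (3) is at most $\Lambda\mu^h$ wpa1. Together with (4), these bounds give $H\le C\Lambda\Delta$ wpa1.

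If $G\ne0$, then $H>0$ and $t_n\to|G|/\sqrt H$ as $\delta\to0$. We have shown that, wpa1,

$$
\lim_{\delta\to0}t_n\ge\frac{c\,\mu^{h/2}}{\sqrt\Lambda\,\log n},\qquad\lim_{\delta\to0}|\hat\tau|=\infty .
$$

For each $n$, choose $\delta_n$ so small that, on this event and outside a set of probability $1/n$, $t_n$ exceeds half its limit and $|\hat\tau|\ge n$. Since $\Lambda$ is at most a power of $\log n$ depending only on $b$, the stated bound follows.

**A.1.2. The assumptions.** Assumption 1 holds by construction. The matrix $\Sigma=\mathbb E[ZZ']$ is invertible by the argument in Lemma 2. Every support point $z$ has probability at least $q$, so $\Sigma\succeq qzz'$ and

$$
z'\Sigma^{-1}z\le1/q\le\pi n/(\theta\log n).
$$

Center and whiten $X$. This leaves the fitted values on $\mathcal G$ unchanged and gives $\mathbb E[ZZ']=I$. Since $k=\mathbb E\|Z\|^2\le\xi^2$, Assumption 3 follows.

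For the eighth moments, let $d=k-1\ge J$, so that $\xi^2\le Cd$. Define $\Phi(v)=(\mathbb E|v'X|^8)^{1/8}$. This norm is Lipschitz with constant $\xi^{3/4}$, because $\mathbb E|v'X|^8\le\xi^6$ for unit $v$. For $v$ uniform on the unit sphere, the mean of $\Phi(v)^8$ is at most $105\xi^8/d^4\le C$, so the median of $\Phi(v)$ is bounded.

By Lévy's inequality (Ledoux, 2001), an $L$-Lipschitz function on this sphere exceeds its median by one with probability at most $2e^{-cd/L^2}$. Here the bound is $2e^{-cd^{1/4}}<1/d$. A union bound over the rows of a uniformly random orthogonal matrix gives a rotation of $X$ all of whose coordinates have bounded eighth moments. This rotation preserves the properties already established.

Finally, $\min_\beta\mathbb E(Y-Z'\beta)^2\le1+\nu^2$. The proof of Lemma 2 applies to the population regression, with probabilities in place of counts and all edges open, and shows that $z_0'v\to0$ as $\delta\to0$. The source stratum contributes at least $(1-z_0'v)^2/2$ to the mean squared residual. After decreasing $\delta_n$ if necessary, this is at least $1/4$. Thus Assumption 2 holds. $\square$

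### A.2. Proof of Theorem 1

Take $b=2$, and choose $\alpha\in(0,1-\theta)$ with $\gamma<(1-\theta-\alpha)\gamma^*$. Let $h=\lfloor(1-\theta-\alpha)\log_4n\rfloor$. The first two conditions in (1) hold with $K=n$. Since $8/\mu=3+\sqrt5<4^{6/5}$, the third holds when $\theta\ge1/6$. Moreover,

$$
\mu^{h/2}=(\sqrt5-1)^h\ge c\,n^{(1-\theta-\alpha)\gamma^*}.
$$

Proposition 1 gives the theorem, and Corollary 1 is immediate. $\square$

### A.3. Proof of Theorem 2

**A.3.1. Proof of (i).** Write $\hat\psi_i=\chi_i-U_{1i}\hat g_i$, where

$$
\chi_i=\frac{T_iY_i}{\pi_1}-\frac{(1-T_i)Y_i}{\pi_0},\qquad \hat g_i=Z_i'\hat\beta_1^{(i)}+\frac{\pi_1}{\pi_0}Z_i'\hat\beta_0^{(i)} .
$$

We use only the fact that $(\hat g_i)_{i\in I_l}$ is independent of $(T_i)_{i\in I_l}$. With the convention $0/0=0$, it implies that

$$
\Theta_l=\sum_{i\in I_l}U_{1i}\hat g_i\Big/\Big(\sum_{i\in I_l}\hat g_i^2\Big)^{1/2}
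$$

satisfies $\mathbb E\Theta_l^2\le\pi_0/\pi_1$. The Cauchy–Schwarz inequality over folds gives $|\sum_iU_{1i}\hat g_i|\le O_p(\sqrt K)\|\hat g\|$.

Since $|U_{1i}|$ is bounded away from zero and $U_{1i}\hat g_i=\chi_i-\hat\psi_i$, we have $\|\hat g\|/\sqrt n\le C(\tilde\sigma+|\hat\tau-\tau|)+O_p(1)$. The $\chi_i$ are iid with mean $\tau$ and bounded variance. Therefore

$$
\sqrt n\,|\hat\tau-\tau|\le O_p(\sqrt K)\,(1+\tilde\sigma+|\hat\tau-\tau|).
$$

Because $K=o(n)$, the last term can be absorbed on the left wpa1. All stochastic orders come from Markov's inequality with constants depending only on $\pi$ and the moment bound, so they are uniform. $\square$

**A.3.2. Proof of (ii).** We may assume $\eta<1/2$. By Lemma 1 (i), choose $b\ge5$ with $\log\mu/\log(4/\mu)\ge1-\eta$. For $C_1\ge3$, put

$$
h=\Big\lfloor\frac{\log\{K/(\log n)^3\}}{\log(4/\mu)}\Big\rfloor .
$$

The second condition in (1) holds. Since $4/\mu\ge2$, we have $(4b)^h\le K^{\log_2(4b)}\le n^{(1-\theta)/2}$ if $c_1$ is small. So the other two conditions hold with $\alpha=(1-\theta)/2$. Proposition 1 gives, wpa1,

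$$
t_n\ge c\,K^{(1-\eta)/2}(\log n)^{-C_0-3/2}.
$$

For $C_1>(2C_0+3)/\eta$, the right side divided by $K^{1/2-\eta}$ diverges. $\square$

## References

Abadie, A., M. Ghadiri, A. Jadbabaie and M. JafariNodeh (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.

Aronow, P. M. and J. A. Middleton (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference* 1.

Barbour, A. D. and P. Hall (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* 95.

Ben-Or, M. and N. Linial (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. *Proceedings of FOCS*.

Bengio, Y. and Y. Grandvalet (2004). No unbiased estimator of the variance of K-fold cross-validation. *Journal of Machine Learning Research* 5.

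Blum, A., A. Kalai and J. Langford (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *Proceedings of COLT*.

Boppana, R. B. (1989). Amplification of probabilistic Boolean formulas. *Advances in Computing Research* 5.

Chiang, H. D., Y. Matsushita and T. Otsu (2024). Regression adjustment in randomized controlled trials with many covariates. arXiv:2302.00469.

CS. Manuscript on Mallows type covariate selection and higher-order accurate standard errors in randomized experiments (the source paper).

Jochmans, K. and M. Weidner (2019). Fixed-effect regressions on network data. *Econometrica* 87.

Kline, P., R. Saggio and M. Sølvsten (2020). Leave-out estimation of variance components. *Econometrica* 88.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

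Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Annals of Applied Statistics* 7.

Lu, X., F. Yang and Y. Wang (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Annals of Statistics* 53.

Moore, E. F. and C. E. Shannon (1956). Reliable circuits using less reliable relays. *Journal of the Franklin Institute* 262.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications* 6.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Valiant, L. G. (1984). Short monotone formulae for the majority function. *Journal of Algorithms* 5.

Wu, E. and J. A. Gagnon-Bartsch (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review* 42.

arXiv:2612.41595. The variance of cross-validation in the proportional regime: exact laws and critical learners.

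arXiv:2612.42377. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels.
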